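# Phase Retrieval Via Wirtinger Flow with Bounded Weights: A Sharp Sampling Threshold

Claude

*Autonomous unpublished manuscript*

**Abstract.** The reweighted Wirtinger flow (RWF) of Yuan and Wang repeatedly changes the weights of the quartic phase retrieval loss. Their local analysis assumes weights between $1$ and $10/9$, and their experiments suggest that reweighting frees the iterate from local minima. We ask how many measurements are needed before weights in such a narrow window can free it from all of them. For $m$ real Gaussian measurements in dimension $n$, the threshold is
$$m=n+(2+o(1))\frac{n}{\log_2 n},$$
and it is the same for every fixed window $[1,\kappa]$ with $\kappa>1$. Below it, there is a ball far from the signal that no schedule of weights can leave. Just above it, every nonzero starting point can be driven to vanishing relative error, and random weights achieve this almost surely. A polylogarithmic window gives exact recovery at the same threshold.

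**keywords:** Phase retrieval, Wirtinger flow, Reweighting, Controllability, Sharp threshold

## 1 Introduction

### 1.1 Phase retrieval problem

We consider recovering $x\in\mathbb R^n$, up to sign, from
$$y_i=\langle a_i,x\rangle^2,\qquad i=1,\dots,m,$$
where the $a_i$ are independent $\mathcal N(0,I)$ vectors and $x\ne0$ is fixed. Almost surely, $m=n+1$ measurements determine $\pm x$. Descent methods can fail with many more, because they stop at local minima.

### 1.2 Prior art

Wirtinger flow [2] and its truncated version [3] converge from a spectral initialization with $Cn\log n$ and $Cn$ measurements, respectively. In the complex Gaussian model, the quartic loss has no spurious local minima when $m\ge Cn\log^3n$ [4], later improved to $Cn\log n$ [5]. Modified losses achieve this in the real model with $m\ge Cn$ [6].

Yuan and Wang [1] instead solve a sequence of weighted problems. They observe that a change of weights can restart a stalled iteration, and they report recovery near the information limit. Their theorem is local and assumes $1\le\omega_i\le10/9$. Reweighted amplitude flow [7] also works with few measurements in practice, while its guarantee requires a large constant $m/n$. Elidan, Ninio, Friedman and Schuurmans [8] proposed random and adversarial reweighting as general heuristics for escaping local optima.

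Approximate message passing succeeds above $m/n\approx1.13$ [9], and has recently been analyzed from a random initialization [10]. Lattice reduction solves the noiseless problem with $n+1$ measurements [11], but it is not a descent method. To our knowledge, no earlier work determines which traps of the quartic loss survive bounded reweighting.

### 1.3 Results in this paper

Write $m=n+k$. There are false solutions whose residual vector has norm about $\sqrt k\,2^{-n/k}$. Changing a weight rescales the force exerted by one residual, so the size of the residual limits what reweighting can do.

If the residual norm is polynomially small, the false solution is a trap for all weights. If it is polynomially large, many small changes of weight can combine to carry one measurement from the wrong sign to the right one. We show that this second mechanism suffices from every nonzero starting point. The two regimes meet at $k=2n/\log_2n$.

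Two ingredients are borrowed. The false solutions come from the second moment method for random vector balancing [12, 13]. Passing from controllability to random switching is a standard argument [14].

Section 2 defines the flow and states the results. Section 3 discusses their scope. The proofs are in the Appendix.

Scaling $x$ only rescales space and time, so we take $\|x\|=1$. We write $b_i=\sqrt{y_i}$, $\delta=k/n$ and $\operatorname{dist}(z,x)=\min\|z\pm x\|$. The matrix $A$ has rows $a_i^T$, and $\circ$ is the entrywise product. "With high probability" (w.h.p.) means with probability tending to one as $n\to\infty$. Constants $c,C>0$ may change from line to line.

## 2 Wirtinger Flow with Bounded Weights

### 2.1 Algorithm

Put $u=Az$ and $\phi_i(u_i)=\frac14(u_i^2-b_i^2)^2$. Up to a constant factor, the weighted objective of [1] is $f_\omega(z)=\sum_i\omega_i\phi_i(u_i)$. We study the flow
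$$\dot z=-\nabla f_{\omega(t)}(z)=-\sum_{i=1}^m\omega_i(t)\,u_i(u_i^2-b_i^2)\,a_i. \tag{2.1}$$

A *schedule* is a piecewise continuous map $\omega:[0,\infty)\to[1,\kappa]^m$. A *round* is an interval on which it is constant. A schedule may depend on anything, including $x$. The following one uses no information at all.

> **Algorithm 1 (Random reweighting).**
> **Input:** $\{a_i\}$, $\{y_i\}$, $\kappa$ and $z_0\ne0$.
> **Repeat:** independently draw $\omega$ uniformly from $[1,\kappa]^m$ and a duration from the exponential distribution of mean one. Follow (2.1) with these weights for that duration.

### 2.2 Convergence

Fix $\varepsilon\in(0,1)$. Two lemmas describe the false solutions.

**Lemma 1.** *Fix $\theta\in(0,1)$ and $L>0$. Let $1\le k\le Ln/\log n$ and $\alpha=2^{-(1-\theta)n/k}$. W.h.p. there are $s\in\{\pm1\}^m$ and $\bar z\in\mathbb R^n$ such that*
$$\|A\bar z-s\circ b\|\le4\sqrt k\,\alpha,\qquad \operatorname{dist}(\bar z,x)\ge0.7.$$

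For the second lemma, set
$$\gamma=\varepsilon/20,\qquad H=\{i:b_i\le n^{-\gamma/10}\},$$
and consider the range
$$(2+\varepsilon)\frac n{\log_2n}\le k\le\delta_0n. \tag{2.2}$$

**Lemma 2.** *Assume (2.2) with a small absolute constant $\delta_0$. W.h.p. the following holds for every $z$ and every $s\in\{0,\pm1\}^m$ with at most $k$ zeros:*
$$\|(Az-s\circ b)_{H^c}\|\le n^{2\gamma}\quad\Longrightarrow\quad\operatorname{dist}(z,x)\le n^{-\gamma/2}.$$

The main results are the following two theorems.

**Theorem 1 (below the threshold).** *Let $1\le\kappa\le n^{o(1)}$ and $1\le k\le(2-\varepsilon)n/\log_2n$. W.h.p. there is a closed ball of positive radius, contained in $\{z:\operatorname{dist}(z,x)\ge1/2\}$, which (2.1) cannot leave under any schedule.*

**Theorem 2 (above the threshold).**

*(i) For every fixed $\kappa>1$ there are $\delta_0,C>0$, depending only on $\kappa$, with the following property. Under (2.2), w.h.p., every $z_0\ne0$ admits a schedule and a time $T$ for which*
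$$\operatorname{dist}(z(T),x)<C\sqrt{k/n}. \tag{2.3}$$

*(ii) Let $\kappa\ge\log^6n$, and assume (2.2) with a small absolute constant $\delta_0$. W.h.p. every $z_0\neq0$ admits a schedule for which $z(t)$ converges to $x$ or $-x$.*

For example, with weights in $[1,10/9]$ and $k=\lceil(2+\varepsilon)n/\log_2n\rceil$, every nonzero start can be brought to relative error $O(1/\sqrt{\log n})$. If more measurements are available, the same conclusion holds after discarding the surplus.

The schedules in our proof depend on $x$, but this knowledge is not needed.

**Corollary 1.** *On the event of Theorem 2(i), Algorithm 1 almost surely attains (2.3) from any $z_0\ne0$. On the event of Theorem 2(ii), it almost surely converges to $\pm x$ from any $z_0\ne0$.*

It is essential that the weights change many times. In particular, no single choice of weights gives the conclusion of Theorem 2(i) near the threshold.

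**Theorem 3.** *Fix $\kappa>1$ and $L>0$, and let $n/\log^2n\le k\le Ln/\log n$. There is $c=c(\kappa,L)>0$ such that, w.h.p., the following holds on a nonempty open set of starting points: every schedule consisting of at most $c\log n$ rounds keeps $\operatorname{dist}(z(t),x)\ge1/2$ for all $t$.*

Theorems 1 and 2(i) also hold for gradient descent with sufficiently small steps. For Theorem 1, the vector field points strictly into the ball, uniformly in the weights. For Theorem 2(i), Euler's method converges on $[0,T]$.

Theorem 1 covers the rule $\omega_i=1/(|u_i^2-y_i|+\eta)$ of [1] for any fixed $\eta>0$. Indeed, all residuals in the ball we construct are $o(1)$, so these weights have ratio $1+o(1)$.

## 3 Conclusion

Weights confined to any fixed window can overcome all distant traps once $m-n$ passes $2n/\log_2n$, and cannot do so earlier. Thus the escape mechanism observed in [1] is already available at sampling ratio $1+o(1)$, within the window $[1,10/9]$ used there.

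These are results about reachability. We prove no upper bound on the running time of Algorithm 1, and we do not claim that the particular rule of [1] attains the threshold. We also leave open exact recovery with a fixed window, the range $k>\delta_0n$ when no measurement may be discarded, and the complex case.

## 4 Appendix

### 4.1 Preliminaries

We use three standard facts.

- The singular values of an $N\times d$ standard Gaussian matrix, $N\ge d$, lie within $\sqrt d+t$ of $\sqrt N$ with probability at least $1-2e^{-t^2/2}$ [15].
- The least singular value of an $n\times n$ standard Gaussian matrix is at least $1/n$ w.h.p. [16].
- Over a class of sets of VC dimension $d$, the empirical frequencies of $N$ independent samples are uniformly within $C\sqrt{d/N}+t$ of their probabilities, except with probability $2e^{-2Nt^2}$. This follows from [17, Section 8.3] and the bounded differences inequality.

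Changing the sign of $a_i$ does not affect (2.1), so we assume $Ax=b$. In coordinates where $x$ is the first basis vector, $A=(b,\tilde A)$, with $\tilde A$ standard Gaussian and independent of $b$. Almost surely, any $n$ rows of $A$ are independent and all $b_i$ are positive.

Let $P$ be the orthogonal projection onto $b^\perp$. Let $G$ be a $k\times m$ standard Gaussian matrix independent of $b$, and put $B=GP$. Given $b$, both $\ker B$ and $\operatorname{range}A$ are uniformly distributed among the $n$-dimensional subspaces containing $b$. We couple them so that
$$\operatorname{range}A=\ker B,\qquad \ker A^T=\operatorname{range}B^T .$$
Denote the columns of $B$ by $\beta_i$, and put $Q_\sigma=\{i:b_i\le\sigma\}$.

For $k\le\delta_0n$, the following elementary bounds hold w.h.p., and we use them freely:
$$\|A\|,\|B\|\le3\sqrt n,\qquad\|b\|^2=(1+o(1))m,\qquad\sum b_i^4\le4m,\qquad\max b_i^2\le3\log n.$$
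Also $|Q_\sigma|\le\sigma n$ for all $\sigma\ge n^{-1/4}$, and $|Q_\sigma|\ge\sigma n/2$ if in addition $\sigma\le1$.

**Lemma 3.** *Let $n/\log^2n\le k\le\delta_0n$, with $\delta_0$ small. There are absolute constants $c,C_1>0$ such that w.h.p. $\max\|\beta_i\|\le2\sqrt k$ and the following hold.*

*(a) If $I$ is the complement of $Q_{\delta/4}\cup E$ and $|E|\le n/\log^6n$, then $\|A_Id\|\ge c\delta\sqrt n\|d\|$ for all $d$.*

*(b) For all $\sigma\in[C_1\delta,1]$ and $\xi\in\mathbb R^k$, at least nine tenths of the indices $i\in Q_\sigma$ satisfy $\|\xi\|/100\le|\beta_i^T\xi|\le4\|\xi\|$.*

*(c) For such $\sigma$, let $R\subset Q_\sigma$ satisfy $|R|\ge|Q_\sigma|/2$. Every $q\in\mathbb R^k$ equals $Bh$ for some $h$ supported on $R$ with $\|h\|_\infty\le500\|q\|/(\sigma n)$.*

*(d) For every $j\notin H$ there is $p\in\ker A^T$ with $p_j=1$, $p_H=0$, and $|p_i|\le n^{-1/2}\log^2n$ for all $i\ne j$.*

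*Proof.* Condition on $b$.

(a) We have $|I|\ge n+k/2$ and $\|b_I\|\ge\sqrt n/2$. Projecting $\tilde A_I$ orthogonally to $b_I$ gives a standard Gaussian $(|I|-1)\times(n-1)$ matrix. Its least singular value is at least $\delta\sqrt n/10$, except with probability $2e^{-\delta^2n/200}$. There are at most $\exp(Cn/\log^5n)$ sets $E$, so this holds for all of them. For $d=(d_1,d')$ we obtain
$$\|A_Id\|\ge\sqrt n\max\{\delta\|d'\|/10,\ |d_1|/2-3\|d'\|\},$$
which proves (a).

(b) For unit $\xi$, the sets $\{g:1/50\le|g^T\xi|\le3\}$ have Gaussian measure at least $0.98$, and they form a class of VC dimension $O(k)$. There are at most $m$ distinct sets $Q_\sigma$, each of size at least $C_1k/2$. Apply the VC bound to the columns $g_i$ of $G$, with $C_1$ large. The claim follows because, for $b_i\le1$,
$$\|\beta_i-g_i\|=b_i\|Gb\|/\|b\|^2\le3\sqrt\delta\le1/100.$$

(c) By (b), $\sum_{i\in R}|\beta_i^T\xi|\ge\sigma n\|\xi\|/500$. The left side is the support function of the convex set $B_R[-1,1]^R$. This set therefore contains the ball of radius $\sigma n/500$.

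(d) The $\beta_i$ are independent standard Gaussian vectors conditioned on $\sum b_i\beta_i=0$. Hence, for $i\notin J$, the law of $\beta_i$ given $B_J$ is
$$\mathcal N\Big(-\frac{b_i}{\|b_{J^c}\|^2}\sum_{l\in J}b_l\beta_l,\ \Big(1-\frac{b_i^2}{\|b_{J^c}\|^2}\Big)I\Big).$$
Take $J=H$ and note that $|H|=o(k)$. W.h.p. every $\beta_j$ with $j\notin H$ is at distance at least $\sqrt k/2$ from the span of $B_H$. Thus the least-norm vector $\mu$ with $B_H^T\mu=0$ and $\beta_j^T\mu=1$ has norm at most $2/\sqrt k$.

Put $p=B^T\mu$ and now take $J=H\cup\{j\}$. Each remaining $p_i$ is conditionally Gaussian, with mean $O(\log n/n)$ and variance at most $4/k$. A union bound over $i$ and $j$ proves (d).

The bound on $\max\|\beta_i\|$ is a Gaussian norm estimate. ∎

### 4.2 Proof of Lemmas 1 and 2

*Proof of Lemma 1.* Condition on $b$, and put $q(s)=\sum s_ib_i^2/\|b\|^2$. For uniform signs, $q(s)$ is sub-Gaussian with variance proxy $C/n$. So
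$$\mathcal E=\{s\in\{\pm1\}^m:|q(s)|\le n^{-1/3}\}$$
contains a fraction $1-o(1)$ of all sign vectors.

Let $\xi_s$ be the unit vector along $P(s\circ b)$. Let $Z$ count the $s\in\mathcal E$ with $\|G\xi_s\|_\infty\le\alpha$. These events all have the same probability $\pi\ge(\alpha/2)^k$, so $\mathbb EZ\ge2^{\theta n-1}$.

For $s,s'\in\mathcal E$, put $\varrho=\langle\xi_s,\xi_{s'}\rangle$. Then $\varrho=q(s\circ s')+O(n^{-2/3})$. If $X,Y$ are standard normal variables with correlation $\varrho$, then
$$\mathbb P(|Y|\le\alpha\mid X)\le(1-\varrho^2)^{-1/2}\,\mathbb P(|Y|\le\alpha).$$
The events for $s$ and $s'$ therefore have joint probability at most $\pi^2(1-\varrho^2)^{-k/2}$. Split $\mathbb EZ^2/(\mathbb EZ)^2$ according to $q=q(s\circ s')$.

- If $|q|\le1/2$, the factor $(1-\varrho^2)^{-k/2}$ is at most $(1+o(1))e^{2kq^2}$. Since $k=o(n)$, these pairs contribute at most $1+o(1)$.
- If $1/2<|q|\le1-1/\log n$, the factor is at most $(2\log n)^{k/2}=e^{o(n)}$. These pairs form a fraction at most $e^{-cn}$, so they contribute $o(1)$.
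- If $|q|>1-1/\log n$, then $s'$ differs from $s$ or $-s$ on a set where $\sum b_i^2=o(n)$. Such a set has size $o(n)$. Bounding the joint probability by $\pi$, these pairs contribute at most $2^{o(n)}/\mathbb EZ=o(1)$.

Hence $Z>0$ w.h.p. For a counted $s$, we have $\|B(s\circ b)\|\le2\sqrt{nk}\,\alpha$. The $k$ singular values of $B$ are at least $\sqrt n/2$ w.h.p. Thus $s\circ b$ is within $4\sqrt k\,\alpha$ of a point $A\bar z\in\ker B$.

Finally, $\|s\circ b\pm b\|^2=(2+o(1))n$ and $\|A\|\le(2+o(1))\sqrt n$. So $\operatorname{dist}(\bar z,x)\ge2^{-1/2}-o(1)$. ∎

*Proof of Lemma 2.* Project $s\circ b$ orthogonally away from $b$ and from the coordinate vectors indexed by $H$. The result has the form $\zeta=(s\circ b-\tau b)_{H^c}$ for a scalar $\tau$. Given $b$, the vector $B\zeta$ has law $\mathcal N(0,\|\zeta\|^2I)$ and is independent of $B_H$.

If the hypothesis holds for some $z$, then $BAz=0$ implies that $B\zeta$ is within $3n^{1/2+2\gamma}$ of the span of $B_H$. For a fixed $s$ with $\|\zeta\|\ge n^{1/2-\gamma}$, the probability of this is at most
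$$(Cn^{3\gamma}/\sqrt k)^{k-|H|}=n^{-(1/2-3\gamma-o(1))k}.$$
By (2.2), the number of possible $s$ is at most
$$2^m(em/k)^k\le n^{(1/(2+\varepsilon)+o(1))k}.$$
Since $1/2-3\gamma>1/(2+\varepsilon)$, w.h.p. the hypothesis forces $\|\zeta\|<n^{1/2-\gamma}$.

At least $n/2$ indices have $b_i>1/2$ and $s_i\neq0$. Hence $\tau$ is within $3n^{-\gamma}$ of $1$ or $-1$. Also $\|A_{H^c}(z-\tau x)\|\le2n^{1/2-\gamma}$. Lemma 3(a) now gives $\operatorname{dist}(z,x)\le Cn^{-\gamma}/\delta\le n^{-\gamma/2}$. ∎

### 4.3 Proof of Theorems 1 and 3

*Proof of Theorem 1.* Apply Lemma 1 with $\theta=\varepsilon/4$. Put $r=A\bar z-s\circ b$ and $\rho^2=4\sqrt k\,\alpha$, so that $\|r\|\le\rho^2$. Since $\alpha\le n^{-1/2-\varepsilon/8}$, we have $\rho\le n^{-\varepsilon/16}$.

W.h.p., for all $d$,
$$\sum b_i^2(a_i^Td)^2\ge n\|d\|^2/\ell, \tag{4.1}$$
where $\ell$ is chosen as follows. If $k\ge n/\log^2n$, Lemma 3(a) allows $\ell=C\log^8n$. Otherwise we take $\ell=n^7$, using $\min b_i\ge n^{-2}$ and $\sigma_{\min}(A)\ge1/n$. In this second case $\rho$ is smaller than every power of $1/n$. In both cases, $\kappa\ell\rho\log n\to0$.

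Let $z=\bar z+d$ with $\|d\|=\rho/\sqrt n$. Then $e=Az-s\circ b=Ad+r$ has norm at most $4\rho$. We have $\phi_i'(u_i)=h_ie_i$, where
$$h_i=2b_i^2+3s_ib_ie_i+e_i^2\ge b_i^2-\tfrac54e_i^2,\qquad |h_i|\le C\log n.$$
For every $\omega\in[1,\kappa]^m$, (4.1) gives
$$\begin{aligned}
\langle\nabla f_\omega(z),d\rangle&=\sum\omega_ih_ie_i(e_i-r_i)\\
&\ge\sum b_i^2e_i^2-\tfrac54\kappa\|e\|^4-C\kappa\log n\,\|e\|\|r\|\\
&\ge\frac{\rho^2}{2\ell}-C\kappa\rho^3\log n>0 .
\end{aligned}$$
So the flow points strictly into the ball of radius $\rho/\sqrt n$ about $\bar z$. ∎

*Proof of Theorem 3.* Apply Lemma 1 with $\theta=1/2$, so that $\alpha\le n^{-c_L}$ for some $c_L>0$. Then $\|B(s\circ b)\|\le Cn\alpha$. By Lemma 3(c), there is a point $z^\circ$ with $Az^\circ=s\circ b+r$, where $r$ is supported on $Q_1$ and $\|r\|_\infty\le C\alpha$. Lemma 3(a) gives $\|z^\circ-\bar z\|=o(1)$.

Let $f$ be the unweighted objective. Then $f\le Cn\alpha^2$ in a small neighborhood of $z^\circ$.

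Let $z=z^\circ+d$ with $\|d\|=\log^{-6}n$, and put $e=Ad+r$. The set $E=\{i:|e_i|>b_i>\delta/4\}$ has at most $16\|e\|^2/\delta^2\le n/\log^6n$ elements. Outside $E\cup Q_{\delta/4}$ we have $\phi_i(u_i)\ge\delta^2e_i^2/64$. Lemma 3(a) therefore gives $f\ge cn/\log^{20}n$ on this sphere.

During one round $f_\omega$ decreases, and $f\le f_\omega\le\kappa f$. Starting in the above neighborhood, we thus have $f\le C\kappa^Nn\alpha^2$ throughout the first $N$ rounds. The sphere cannot be reached when $N\le c_L\log n/\log\kappa$. ∎

### 4.4 Proof of Theorem 2

We work on the events of Lemmas 2 and 3. Note that $\delta\ge1/\log n$. In part (i), constants may depend on $\kappa$. In part (ii), they are absolute.

The plan is to minimize a tilted objective over the reachable points. If the minimizer exerts small forces, Lemma 2 places it near $\pm x$. If it exerts large forces, we can correct one wrong sign and lower the objective, unless the minimizer is already near $x$.

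#### Balanced points

Choose base weights $w_i$ and a number $\chi\in(1,2]$ as follows.

- In part (i), let $w_i=1$ and $\chi=\min(2,\kappa^{1/3})$.
- In part (ii), let $\chi=2$. Put $w_i=b_i^{-2}$ if $b_i>\delta^2$, and $w_i=1$ otherwise.

Call $\omega$ *allowed* if $w_i/\chi<\omega_i<\chi^2w_i$ for all $i$. One common positive factor brings all allowed weights into $[1,\kappa]$. In part (ii) this holds because $\chi^3\max w_i/\min w_i\le24\log^5n$. The factor only rescales time, so allowed weights may be used in (2.1).

In both parts, $w_i$ and $1/w_i$ are at most $n^{o(1)}$. Also $w_i\ge1$ on $Q_1$, and $\sum w_ib_i^4\le Cn$.

Call $z$ *balanced* if $\nabla f_\omega(z)=0$ for some allowed $\omega$, and the numbers $\phi_i'(u_i)$ are not all zero.

**Lemma 4.** *The balanced points form an open set. Any two points in the same path component of this set can be reached from each other.*

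*Proof.* Let $M(z)$ be the linear map $\omega\mapsto\nabla f_\omega(z)$, and suppose $\omega^0$ balances $z$. The nonzero vector $(\omega_i^0\phi_i'(u_i))_i$ lies in $\ker A^T$, so it has at least $n+1$ nonzero entries. Hence $M(z)$ is onto.

For $z'$ near $z$ and all sufficiently small $d$, the weights
$$\omega=\omega^0-M(z')^+\big(M(z')\omega^0+d\big)$$
are allowed and produce velocity $d$ at $z'$. Here $M^+$ is the pseudoinverse. Thus a ball about $z$ is balanced, and every segment in it can be followed at low speed. A path of balanced points is covered by finitely many such balls. ∎

#### The tilted objective

Define
$$\psi_i(\tau)=\begin{cases}\chi w_i\phi_i(\tau),&\tau\ge0,\\ w_i\phi_i(\tau)+(\chi-1)w_ib_i^4/4,&\tau<0,\end{cases}\qquad F(z)=\sum_i\psi_i(u_i).$$
The function $F$ is coercive and has a locally Lipschitz gradient. At each point, that gradient equals $\nabla f_\omega$ for an allowed $\omega$. In $\psi_i$, the well at the correct value $b_i$ is deeper than the well at $-b_i$.

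Fix $z_0\ne0$, and let $K$ be the closure of the set of points reachable from $z_0$. By continuous dependence on initial data, every point reachable from $K$ lies in $K$. Moreover,
$$\tfrac12\tfrac d{dt}\|z\|^2=\sum\omega_iu_i^2(b_i^2-u_i^2) \tag{4.2}$$
is positive for small nonzero $z$ and negative for large $z$, uniformly in the weights. In particular $0\notin K$.

From now on, **$z$ is a minimizer of $F$ on $K$**. Then $\nabla F(z)=0$, since otherwise allowed weights would decrease $F$. Consequently the *forces* $v_i=\psi_i'(u_i)$ satisfy $v=B^T\lambda$ for some $\lambda\in\mathbb R^k$. Put $\Lambda=\|\lambda\|$.

If $v=0$, then $u=s\circ b$ for some $s\in\{0,\pm1\}^m$. Almost surely $B(s\circ b)\ne0$ for every nonconstant $s$. Since $z\neq0$, this gives $z=\pm x$. If $v\ne0$, then $z$ is balanced, and we distinguish two cases.

#### Small forces

Suppose $0<\Lambda<n^{-1/2+\gamma}$, so that $\|v\|\le3n^\gamma$. By Lemma 4, $K$ contains a neighborhood of $z$. Hence $z$ is a local minimum of $F$.

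At most $k$ indices satisfy $|u_i|<b_i/2$. Otherwise some nonzero vector of $\ker B$ would be supported on those indices, and $F$ would be locally strictly concave in the corresponding direction.

Put $s_i=0$ on those indices, and $s_i=\operatorname{sign}u_i$ elsewhere. Then $|\phi_i'(u_i)|\ge\frac34b_i^2|u_i-s_ib_i|$, so
$$\|(u-s\circ b)_{H^c}\|\le n^{6\gamma/5+o(1)}\le n^{2\gamma}.$$
Lemma 2 gives
$$\operatorname{dist}(z,x)\le n^{-\gamma/2}. \tag{4.3}$$

#### Large forces

Suppose $\Lambda\ge n^{-1/2+\gamma}$. We first bound $\Lambda$ from above. The identity $\langle v,u\rangle=0$ and the Cauchy–Schwarz inequality give
$$\sum w_iu_i^4\le2\sum w_ib_i^4\le Cn.$$
So $|u_i|\le C$ on at least half of $Q_1$. At most a tenth of $Q_1$ has $b_i\le1/20$, and on the rest $w_i\le400$. Thus $|v_i|\le C$ on four tenths of $Q_1$, and Lemma 3(b) yields $\Lambda\le C$.

Put $\sigma=\min\{1,\max(C_1\delta,\Lambda^{1/3})\}$ in part (i), and $\sigma=1$ in part (ii). In both parts $\Lambda\le C\sigma^3$.

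Let $c_0=(\chi-1)/100$. Call an index $j$ *movable* if
$$u_j\le b_j/2\quad\text{and}\quad v_j\ge-c_0w_jb_j^3 .$$

**Lemma 5.** *Every movable $j\notin H$ satisfies $w_jb_j^2\le C\delta\sigma$.*

*Proof.* We move $u_j$ into the correct well along a path of balanced points, and then compare the values of $F$.

*Step 1: the destination.* Movability implies $u_j\ge-2b_j$ and $v_j\le w_jb_j^3$. The function $\psi_j$ is convex on $[3b_j/4,2b_j]$. There the range of its derivative contains $[-0.3w_jb_j^3,\,6w_jb_j^3]$. So this interval contains a point $u_j^+$ with $\psi_j'(u_j^+)=v_j$.

That point minimizes $\psi_j(\tau)-v_j\tau$ on the interval. Compare it with $\tau=b_j$, and use $\psi_j(u_j)\ge(\chi-1)w_jb_j^4/8$. We obtain
$$\psi_j(u_j^+)-\psi_j(u_j)-v_j(u_j^+-u_j)\le-\psi_j(u_j)-v_j(b_j-u_j)\le-c_0w_jb_j^4. \tag{4.4}$$

*Step 2: the forces along the path.* Let $p$ be given by Lemma 3(d). For $\tau\in[u_j,u_j^+]$, set
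$$u_j(\tau)=\tau,\qquad v(\tau)=v+(\psi_j'(\tau)-v_j)p\in\ker A^T.$$
Then $v_j(\tau)=\psi_j'(\tau)$, and $v(\tau)=v$ at both endpoints. The forces on $H$ do not change. For all other $i\neq j$,
$$|v_i(\tau)-v_i|\le n^{-1/2+o(1)}. \tag{4.5}$$

*Step 3: coordinates with almost no force.* Let
$$N=\{i\notin H\cup\{j\}:|v_i|\le n^{-1/2+\gamma/2}\}.$$
For $i\in N$ we have $|v_i(\tau)|=o(w_ib_i^3)$, uniformly in $\tau$. In particular, $u_i$ lies in one of the three intervals of radius $b_i/10$ centered at $0$ and $\pm b_i$.

On each of these intervals, $\psi_i'$ is monotone with slope at least $w_ib_i^2/2$ in absolute value. Its range there contains $[-0.09w_ib_i^3,\,0.09w_ib_i^3]$. We can therefore solve $\psi_i'(u_i(\tau))=v_i(\tau)$ continuously within the same interval, with
$$|u_i(\tau)-u_i|\le n^{-1/2+\gamma/5+o(1)}.$$
At both endpoints $u_i(\tau)=u_i$.

*Step 4: staying in the range of $A$.* Let
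$$R=\{i\in Q_\sigma\setminus Q_{\sigma/20}:\ i\ne j,\ \Lambda/100\le|v_i|\le4\Lambda\}.$$
By Lemma 3(b), $|R|\ge|Q_\sigma|/2$. The set $R$ is disjoint from $N\cup H$. For $i\in R$, we have $1\le w_i\le400$ and $|u_i|\le C\sigma$. Hence $\psi_i'$ is $C\sigma^2$-Lipschitz within distance $\sigma$ of $u_i$.

The vector
$$q(\tau)=-\sum_{i\in N\cup\{j\}}(u_i(\tau)-u_i)\beta_i$$
has norm at most $n^{1/2+\gamma/5+o(1)}$. It vanishes at the first endpoint. At the second it equals $-(u_j^+-u_j)\beta_j$, whose norm is at most $8b_j\sqrt k$.

Lemma 3(c) gives a continuous $h(\tau)$, supported on $R$, such that $Bh(\tau)=q(\tau)$, $h(u_j)=0$, and
$$\|h(\tau)\|_\infty\le n^{-1/2+\gamma/5+o(1)},\qquad\|h(u_j^+)\|^2\le Cb_j^2\delta/\sigma. \tag{4.6}$$
To obtain continuity, apply Lemma 3(c) on a fine grid containing the endpoints and interpolate linearly. Then remove the arbitrarily small error using the pseudoinverse of $B_R$.

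Set $u_i(\tau)=u_i+h_i(\tau)$ for $i\notin N\cup\{j\}$. Now $Bu(\tau)=0$, so $u(\tau)=Az(\tau)$ for a continuous path $z(\tau)$ starting at $z$.

*Step 5: the path is balanced.* On $N\cup H\cup\{j\}$ we have $v_i(\tau)=\psi_i'(u_i(\tau))$ exactly. At every other index, $|v_i|>n^{-1/2+\gamma/2}$. There (4.5) and (4.6) give, uniformly,
$$v_i(\tau)=(1+o(1))\,\psi_i'(u_i(\tau)).$$
Thus $v_i(\tau)=\omega_i\phi_i'(u_i(\tau))$ for an allowed $\omega$. Since $v(\tau)$ lies in $\ker A^T$ and is nonzero on $R$, the whole path is balanced. By Lemma 4, its endpoint $z^+$ belongs to $K$.

*Step 6: comparison.* Write $u^+=Az^+$. Since $v\perp u^+-u$,
$$0\le F(z^+)-F(z)=\sum_i\big[\psi_i(u_i^+)-\psi_i(u_i)-v_i(u_i^+-u_i)\big].$$
Only $j$ and the indices in $R$ contribute. By (4.4), (4.6) and the Lipschitz bound on $R$, the sum is at most $-c_0w_jb_j^4+Cb_j^2\delta\sigma$. ∎

Put $e=u-b=A(z-x)$. Then
$$\sum_iv_ie_i=0,\qquad\phi_i'(u_i)e_i=u_i(u_i+b_i)e_i^2 . \tag{4.7}$$
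If $i$ is not movable, then
$$v_ie_i\ge c\,w_ib_i^2e_i^2. \tag{4.8}$$
Indeed, when $u_i>b_i/2$ or $u_i\le-2b_i$, we have $u_i(u_i+b_i)\ge3b_i^2/4$. In the remaining case, $v_i<-c_0w_ib_i^3$ and $-3b_i<e_i\le-b_i/2$.

For every index, the second formula in (4.7) also gives
$$\phi_i'(u_i)e_i\ge\tfrac12e_i^4-Cb_i^4,\qquad\phi_i'(u_i)e_i\ge-\tfrac14b_i^2e_i^2. \tag{4.9}$$

#### Completion of part (i)

In the case of large forces, put $\nu=C_2\sqrt{\delta\sigma}$. Choose $C_2$ so large that $\nu\ge C_1\delta$ and, by Lemma 5, no index outside $Q_\nu$ is movable. Here we use $H\subset Q_\nu$. Then choose $\delta_0$ so small that $\nu\le1$. From (4.7)–(4.9),
$$\nu^2\sum_{i\notin Q_\nu}e_i^2+\sum_{i\in Q_\nu}e_i^4\le C\nu^4|Q_\nu|. \tag{4.10}$$

So at least half of $Q_\nu$ has $|e_i|\le C\nu$, and hence $|v_i|\le C\nu^3$. Lemma 3(b) gives $\Lambda\le C\nu^3$. By the definition of $\sigma$,
$$\sigma\le C\nu\le C\sqrt{\delta\sigma}.$$
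Therefore $\sigma\le C\delta$ and $\nu\le C\delta$.

Now (4.10) and the Cauchy–Schwarz inequality give $\|e\|^2\le C\nu^2|Q_\nu|\le Cn\delta^3$. By Lemma 3(a), $\|z-x\|\le C\sqrt\delta$.

Together with (4.3), this shows that in every case $K$ contains a point within $C\sqrt\delta$ of $\pm x$. Reachable points are dense in $K$, so (2.3) follows after enlarging $C$.

#### Completion of part (ii)

In the case of large forces, no index with $b_i>\delta^2$ is movable, because $w_ib_i^2=1>C\delta$. So (4.7)–(4.9) and Lemma 3(a) give
$$0\ge c\sum_{b_i>\delta^2}e_i^2-C\delta^4\|e\|^2\ge(c\delta^2-C\delta^4)\,n\|z-x\|^2.$$
For small $\delta_0$ this forces $z=x$, contradicting $v\ne0$. Hence (4.3) holds. Some reachable point is therefore within $2n^{-\gamma/2}$ of $x$ or $-x$. By the symmetry $z\mapsto-z$, assume it is near $x$.

From that point, use feedback weights. Let $\omega_i=1$ for $u_i\le0$ and $\omega_i=\kappa$ for $u_i\ge b_i/2$, with linear interpolation in between.

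Let $z$ now denote the current state, with $e=A(z-x)$. While $\|z-x\|\le2n^{-\gamma/2}$, the set
$$E=\{i:b_i>\delta/4,\ u_i<b_i/2\}$$
has at most $64\|e\|^2/\delta^2\le n/\log^6n$ elements. A term $\phi_i'(u_i)e_i$ can be negative only when $u_i<0$, and then its weight is $1$. Lemma 3(a) and (4.9) give
$$-\tfrac12\tfrac d{dt}\|z-x\|^2=\sum\omega_i\phi_i'(u_i)e_i\ge(c\kappa\delta^4-C\log n)\,n\|z-x\|^2 .$$
The coefficient is positive because $\kappa\delta^4\ge\log^2n$. Hence $z(t)\to x$. ∎

### 4.5 Proof of Corollary 1

In part (i), let $U$ be the open set of points satisfying (2.3). In part (ii), let $U$ be the union of two small open balls about $\pm x$, on which $\pm u_i>b_i/2$ for all $i$. On these balls, every schedule decreases the distance to the center exponentially, by the second formula in (4.7). In both parts it suffices to show that Algorithm 1 enters $U$.

By (4.2), the trajectory remains in a compact annulus that excludes $0$. From each point of the annulus, Theorem 2 gives a schedule ending in $U$ in finite time. Approximating it in $L^1$ and using Grönwall's inequality, we may take it to consist of finitely many rounds. All nearby starting points, weights and durations then also lead into $U$.

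A finite cover of the annulus gives $N<\infty$ and $p>0$ such that, from any of its points, Algorithm 1 enters $U$ within $N$ rounds with probability at least $p$. By the Markov property, the probability of avoiding $U$ for $lN$ rounds is at most $(1-p)^l$, which tends to zero. ∎
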